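# A Polynomial Time Algorithm for Determining Whether DAGs with Latent Variables and Selection Bias Entail the Same Identities

Claude

*Autonomous unpublished manuscript*

A distribution P is **Markov** to a directed acyclic graph (DAG) G if it is the product of the conditional distributions of the vertices given their parents (see Lauritzen et al. 1990). Write G(**O**,**S**,**L**) when the vertices are divided into observed, selection, and latent variables. A unit is sampled when all of its selection variables equal 1, so data come from an **observed distribution** p = P(**O** | **S** = 1). Throughout, variables have finitely many values, observed variables have at least two, and distributions over **O** are strictly positive. We write m for the size of **O**, and n for the largest number of vertices in the DAGs being compared.

Spirtes and Richardson (1997) characterized when two such DAGs entail the same conditional independence relations. Their test compares two mixed ancestral graphs (MAGs) and takes time O(n³m²). Ali et al. (2009), Hu and Evans (2020), Claassen and Bucur (2022), and Wienöbst et al. (2022) gave further criteria for the same relation. The last of these compares two MAGs in time O(m³).

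However, a DAG can entail equations that are not conditional independence relations. In the **Verma graph**, with edges a → b → c → d and a → c and a latent common cause of b and d, the sum $\sum_b p(b\mid a)\,p(d\mid a,b,c)$ does not depend on a (Robins 1986, Verma and Pearl 1990). If each pair among three independent variables has its own selection variable as a common child, then p has no three-factor interaction. Both DAGs have complete MAGs, so none of the criteria above distinguishes them from a complete DAG.

Without selection, the additional equations define the nested Markov model (Tian and Pearl 2002, Richardson et al. 2023), and Evans (2018) proved that there are no others. Shpitser et al. (2012) conjectured the equivalence classes of nested models on four variables, and van Ommen (2024) gave a randomized test for a linear analogue. We know of no published general criterion, and the Appendix assumes none. Constraints due to selection were studied by Lauritzen (1999), Evans and Didelez (2015), and Armen and Evans (2018).

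Here we allow latent variables and selection together. We determine all of the entailed equations that can be written without reference to the numbers of values of the variables. We then show how to decide whether two DAGs entail the same such equations, within the time bound that Spirtes and Richardson gave for conditional independence alone. Finally, we show that under selection the corresponding problem for a fixed number of values is #P-hard.

An **expression** is built from real constants and terms $p(x_1,\dots,x_m)$ by addition, multiplication, division, and summation over an index. Each index ranges over the values of one observed variable, and a variable may have any number of indices. An **identity** is an equation E = 0, where E is an expression. A distribution **violates** it if E is defined and non-zero for some values of the free indices. G **entails** the identity if no observed distribution of G, on any state spaces, violates it. Two DAGs with the same observed variables are **identity equivalent** if they entail the same identities.

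Conditional independence relations, the two equations above, and the vanishing of all minors of a given size in a marginal table are all identities. Since d-separation is complete for positive discrete distributions (Meek 1995), identity equivalence is strictly finer than conditional independence equivalence.

To state the criterion we need a replacement for the MAG. A **mixed graph** has directed and bidirected edges, possibly one of each between the same vertices, and no directed cycle. If a ↔ b, then a and b are **siblings**. Every vertex is its own ancestor. We write pa(R) for the set of vertices with a child in R; it may overlap R. A set is **connected** if it is non-empty and is connected by the bidirected edges between its members. The **districts** of R are its maximal connected subsets.

**Summaries and Reduced Graphs**

A **summary** is a triple (U, 𝒞, M). Here U ⊆ **O**, and 𝒞 is a collection of subsets of U, called **faces**, which covers U and is closed under taking subsets. M is a mixed graph over **O** with no arrowhead at any member of U. (This resembles a summary graph of Wermuth 2011, with faces in place of undirected edges.)

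Given G(**O**,**S**,**L**), let W be the set of ancestors of **S**. A **family** consists of a vertex of W and its parents. Join two latent vertices of W when some family contains both, and call the resulting components **blocks**. The **boundary** of a block is the set of observed vertices in the families that meet it. Form a DAG G° by deleting **S** and all edges within W, contracting each block to one latent vertex, and giving that vertex its boundary as parents. The summary of G is as follows.

(i) U = W ∩ **O**.

(ii) A subset of U is a face if it is empty or is contained in a family or a boundary.

(iii) M is the latent projection of G°. That is, u → v if G° has a directed path from u to v whose interior vertices are latent, and u ↔ v if some latent vertex has such paths to both u and v.

If u lies in exactly one maximal face C, we may **peel** it by removing u from U and from the faces, and making the other members of C its parents in M. (Compare the elimination test for acyclic hypergraphs in Tarjan and Yannakakis 1984.) When no vertex can be peeled, the remaining pair (U, 𝒞) is the **core**. Fix an order on **O**. The **completion** of a summary is M with an edge u → v added for all u < v in U.

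In a mixed graph, a connected set T **carries** a set A if the symmetric difference A Δ T is contained in pa(T). A set with a carrier is a **link**. Each link A has a largest carrier K(A) (Lemma 6), and we write K(v) for K({v}). Links are the parameterizing sets of Evans (2018); Hu and Evans (2020) use analogous sets for MAGs. A mixed graph is **maximal** if at most one edge joins any two vertices and every two-element link is an adjacent pair. In a maximal graph, a ↔ b is **loose at** a if:

(L1) b is not an ancestor of a;

(L2) no child of b is a sibling of a;

(L3) every parent or sibling of a member of K({a,b}) is equal or adjacent to b.

A maximal graph with no loose edge is **reduced**. To form a **reduced graph of** G, peel its summary as far as possible, take the completion, and perform two steps.

1. Form a new graph with one edge for each two-element link {u,v}. It is u → v if u ∈ pa(K(v)), v → u if v ∈ pa(K(u)), and u ↔ v otherwise.
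2. While some edge a ↔ b is loose at a, replace it by a → b.

Step 1 is the maximal arid projection of Shpitser et al. (2018). Step 2 is modeled on the mark changes that Zhang and Spirtes (2005) and Tian (2005) introduced for MAGs.

An **unshielded collider** is a path u, v, w with both edges into v, where u and w are not adjacent. Two reduced graphs **match** if they have the same adjacencies, the same unshielded colliders, and the same bidirected edges, and whenever a → b in one and b → a in the other, a and b have the same siblings.

**Theorem 1:** DAGs G₁(**O**,**S**,**L**) and G₂(**O**,**S′**,**L′**) are identity equivalent if and only if they have the same core and their reduced graphs match. This can be decided in time O(n³ + m⁵).

The theorem holds whatever choices are made in peeling and in step 2. For example, giving a selection variable to a as a child leaves the identities of the Verma graph unchanged. Giving it to c instead makes the graph identity equivalent to a complete DAG.

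Forming a summary takes time O(n³), with 𝒞 stored as O(n) generating sets. A vertex can be peeled exactly when the union of the generators containing it is itself a generator, so peeling takes O(nm³). Comparing cores takes O(n²m). Reduced graphs are found in O(m⁵) (Lemma 20) and compared in O(m³). The total is O(n³ + m⁵), which is O(n³m²).

The summary also tells us which identities are entailed. A set is **reachable** if it can be obtained from **O**∖U by repeatedly passing to a district of the current set or deleting a vertex with no child in it. The **model** of a summary consists of the distributions p satisfying two conditions.

(a) $p(x_U)$ is a product of positive functions of faces.

(b) There are positive functions $q_R$, one for each reachable R, with $q_{\mathbf O\setminus U}=p(x_{\mathbf O\setminus U}\mid x_U)$ and $q_\emptyset=1$, such that:

- (N1) $q_R$ depends only on the variables in R ∪ pa(R);
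- (N2) $q_R$ is the product of the $q_D$ over the districts D of R;
- (N3) $\sum_{x_v}q_R=q_{R\setminus\{v\}}$ whenever v ∈ R has no child in R.

Write N(G) for the model of the summary of G. When U is empty, the model is the positive part of the nested Markov model of M (Evans 2018, Richardson et al. 2023), and we write N(M).

**Theorem 2:** A distribution violates no identity entailed by G(**O**,**S**,**L**) if and only if it belongs to N(G).

These theorems do not cover inequalities, or equations whose form depends on the numbers of values. Without selection the latter add nothing, by Evans's theorem. With selection they make the problem intractable.

**Theorem 3:** Deciding whether two DAGs entail the same polynomial equations for binary observed variables is #P-hard under Turing reductions. This holds even if there are no latent variables and one DAG is complete and has no selection variables.

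## Appendix

We abbreviate A ∪ {v} to A+v and A∖{v} to A−v. We use the following two published results.

**(E)** (Evans 2018.) If a DAG has no selection variables and its latent projection is M, then its observed distributions lie in N(M), and every polynomial that vanishes on them vanishes on N(M). Here the latent state spaces are unrestricted; finite ones suffice (Rosset et al. 2018).

**(C)** (Chickering 1995.) If two DAGs have the same adjacencies and unshielded colliders, then one can be turned into the other by reversing, one at a time, just the edges on which they differ. Every intermediate graph is a DAG, and each edge a → b satisfies pa(b) = pa(a)+a when it is reversed.

**Lemma 1:** The model of a summary is defined by finitely many identities. They are the same for all state spaces, and their divisors are positive at every distribution.

Proof. Condition (a) holds if and only if, for each non-face A ⊆ U, the mixed difference of $\log p(x_U)$ in the coordinates of A vanishes. Exponentiating gives an identity.

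For (b), let $R_{\le v}$ and $R_{<v}$ be initial segments of R in a topological order. By (N3) their functions are sums of $q_R$. If v lies in the district D of R, then (N2) gives $q_{R_{\le v}}/q_{R_{<v}}=q_{D_{\le v}}/q_{D_{<v}}$. Hence $q_D=\prod_{v\in D}q_{R_{\le v}}/q_{R_{<v}}$, as in Tian and Pearl (2002). Choose one route to each reachable set, and define $q_R$ along it by this formula and by summation. Then (N1)–(N3) become identities. ∴

**Lemma 2:** Peeling does not change the model. If M̂ is the completion of a summary, then N(M̂) is the set of distributions satisfying (b).

Proof. Let C be the only maximal face containing u. Then (a) holds if and only if $p(x_u\mid x_{U-u})$ depends only on $x_C$ and (a) holds after peeling.

The vertex u has no sibling, and no parent outside U. So each set reachable after peeling is R or R+u for some R reachable before, and for each R reachable before, one of R and R+u is reachable after. After peeling, (N3) forces $q_{\{u\}}=p(x_u\mid x_{U-u})$, and (N1) says that this depends only on $x_C$. The rule $q_{R+u}=q_{\{u\}}q_R$, which agrees with (N2), therefore converts functions satisfying (N1)–(N3) for either summary into such functions for the other.

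For the second claim, make every subset of U a face, so that (a) is vacuous, and peel U in reverse order. ∴

Call a distribution p **relaxed** for G if, with **S** set to 1,

$$p\ \propto\ \sum_{x_{\mathbf L}}\ \prod_{v\in W}g_v\ \prod_{v\notin W}P(x_v\mid x_{\mathrm{pa}(v)}),$$

where each $g_v$ is an arbitrary non-negative function of the family of v. Every observed distribution of G is relaxed. Let Ĝ be G° with edges u → v added for u < v in U. Its latent projection is the completion M̂ of the summary of G.

**Lemma 3:** The relaxed distributions are exactly the products $h(x_U)\,r(x_{\mathbf O\setminus U}\mid x_U)$, where h is a distribution satisfying (a) and r is an observed distribution of Ĝ. In particular, they lie in N(G).

Proof. A family meets at most one block. Given a relaxed p, multiply the $g_v$ whose families meet a block β. The sum of this product over $x_\beta$ is a function of the boundary, and is positive because p is. Dividing by it leaves a conditional distribution of $x_\beta$ given the boundary. The remaining $g_v$ are positive functions of faces. This gives the stated form, and p ∈ N(G) by (E) and Lemma 2.

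Conversely, let h and r be given, and let λ be the variable that represents β in Ĝ. Give every vertex of β the values (λ, y), where y ranges over the values of the boundary. If the family of v meets β, let $g_v$ be the indicator that its latent members have the same value and that y agrees with its observed members. Multiply one of these indicators by P(λ | y). Let all other $g_v$ be 1.

By the definition of a block, the only surviving terms are those in which all vertices of β agree and y is the actual value of the boundary. So each factor of h can be multiplied into some $g_v$, directly if its face lies in a family, and through y if its face lies in a boundary. A vertex outside W reads λ from any of its parents in β. ∴

Let $p^{(k)}$ be obtained from p by splitting each value $x_v$ into k copies $(x_v,i_v)$, so that $p^{(k)}(x,i)=p(x)/k^m$. The next lemma shows that, after splitting, polynomial equations cannot detect that the conditional probabilities of the ancestors of **S** sum to one.

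**Lemma 4:** Let p be relaxed and k ≥ 2. Every polynomial F that vanishes on the observed distributions of G over the split state spaces vanishes at $p^{(k)}$.

Proof. Because probabilities sum to one, we may take F to be homogeneous. Then F, evaluated at the table P(**O**, **S** = 1), is a polynomial in the conditional probability tables of G that vanishes when their entries are positive. So it vanishes for all real tables whose rows sum to one.

Split the latent variables as well. Choose non-zero reals σ(1), …, σ(k) with sum zero. For each u ∈ W∖**S**, choose a child c(u) ∈ W, and for v ∈ W put $\pi_v=\prod_{u:\,c(u)=v}\sigma(i_u)$. Let $d_v$ be the number of values of v before splitting. For real t, use the tables

$$P_t(x_v,i_v\mid \text{parents})=\frac1{k d_v}+\frac{t\,g_v\,\sigma(i_v)}{\pi_v}\quad(v\in W\setminus\mathbf S),\qquad P_t(v=1\mid \text{parents})=\frac{t\,g_v}{\pi_v}\quad(v\in\mathbf S).$$

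For v ∉ W use $P(x_v\mid x_{\mathrm{pa}(v)})/k$. The rows of the first kind sum to one because σ sums to zero, and those of the second kind are completed by the value 0.

Now $P_t(\mathbf O,\mathbf S=1)$ is a polynomial in t of degree |W|. In its leading coefficient each $\sigma(i_u)$ occurs once in a numerator and once in a denominator. So that coefficient is a positive multiple of $p^{(k)}$. Dividing by $t^{|W|}$ and letting t tend to infinity gives $F(p^{(k)})=0$. ∴

**Lemma 5:** G entails an identity if and only if no member of N(G), on any state spaces, violates it.

Proof. One direction follows from Lemma 3. For the other, suppose p ∈ N(G) violates E = 0. Whenever a distribution violates an identity, there is a polynomial that is non-zero at it and is non-zero only at violating distributions. Such a polynomial is obtained by multiplying the numerators of E and of its divisors.

The rational map $r\mapsto p(x_U)\,r(x_{\mathbf O\setminus U}\mid x_U)$ fixes p, and p ∈ N(M̂) by Lemma 2. By (E), it sends some observed distribution of Ĝ to a violating distribution p₀. By Lemma 3, p₀ is relaxed.

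Evaluate E at $p_0^{(k)}$. Each probability term acquires a factor $k^{-m}$, each summation acquires a factor k, and nothing depends on the copy numbers. By induction on subexpressions, each value is given for large k by a rational function of k whose value at k = 1 is the value at p₀. The functions for E and its divisors are non-zero at 1, and hence for all large k. So some $p_0^{(k)}$ with k ≥ 2 violates E = 0. By Lemma 4, so does an observed distribution of G. ∴

It remains to determine when two summaries have the same model. From now on the state spaces are fixed, and mixed graphs M and M′ are called **equivalent** if N(M) = N(M′). Largest carriers in M′ are written K′.

**Lemma 6:** In a mixed graph:

(i) If T carries A, then T carries every A′ with A Δ A′ ⊆ pa(T). Every member of T ∪ A is an ancestor of T ∩ A, so T contains the last member of A in any topological order.

(ii) If T carries A, T′ carries B, and T ∪ T′ is connected, then T ∪ T′ carries A ∪ B. Hence each link A has a largest carrier K(A).

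(iii) If w ∈ A ∪ pa(K(A)) has a sibling in K(A), then w ∈ K(A).

(iv) If B ⊆ A ∪ K(A) is a link and K(B) meets K(A), then K(B) ⊆ K(A). In particular this holds for every link B ⊆ K(A).

Proof. The first claims of (i) and (ii) are immediate from the definition. Every member of T ∪ A outside T ∩ A has a child in T, which gives the rest of (i). So any two carriers of A meet, and their union carries A. In (iii), K(A)+w carries A. In (iv), K(A) ∪ K(B) carries A ∪ B, and B∖A ⊆ pa(K(A)), so it carries A. ∴

Choose a product distribution μ that gives one distinguished value of each variable probability 1/3. Let $\varphi_v$ be the indicator of that value minus 1/3, and let $\chi_A=\prod_{v\in A}\varphi_v$. Let $H_A$ be the space of functions of $x_A$ that have μ-mean zero in each coordinate of A. The space of all functions is the direct sum of the $H_A$, and $\chi_A\in H_A$. Since $\varphi_v^2=2/9+\varphi_v/3$, the product $\chi_B\chi_C$ has a non-zero component in $H_A$ whenever B Δ C ⊆ A ⊆ B ∪ C.

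A **weight** for a connected set T is a member $w_T$ of the sum of the $H_A$ over the sets A carried by T. Equivalently, it is a function of the variables in T ∪ pa(T) with mean zero in each coordinate of T∖pa(T). Given weights, put

$$Z_R=\sum_{\mathcal T}\ \prod_{T\in\mathcal T}w_T,$$

where 𝒯 ranges over all collections of pairwise disjoint connected subsets of R, including the empty collection. Let Θ be the sum of the $H_A$ over the links. For θ ∈ Θ let $\Phi(\theta)=\mu Z_{\mathbf O}$, with weights $w_T=\sum_{A:\,K(A)=T}\theta_A$. Then Φ is a polynomial map, equal to μ(1+θ) to first order.

This is a hard-core polymer partition function, and plays the role of the parameterization of Evans and Richardson (2019). The idea of expanding a model around independence is taken from Evans (2018).

**Lemma 7:** (i) For all sufficiently small weights, $\mu Z_{\mathbf O}\in N(M)$. (ii) There is a smooth map τ from distributions to Θ such that τ(μ) = 0 and p = Φ(τ(p)) for all p ∈ N(M).

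Proof. (i) Put $q_R=\mu_RZ_R$, where $\mu_R$ is the margin of μ. These functions are positive for small weights, and (N1) and (N2) are clear. Suppose v has no child in R. In a term of $Z_R$ whose collection covers v, exactly one factor involves $x_v$, and it has mean zero in $x_v$. The other terms do not involve $x_v$, and they sum to $Z_{R-v}$. This gives (N3).

(ii) Let p ∈ N(M). Define $w_T$ for reachable connected T, in order of size, by requiring $Z_T=q_T/\mu_T$. Set the other $w_T$ to zero. By (N2), $Z_R=q_R/\mu_R$ for every reachable R. Inductively, $w_T$ depends only on T ∪ pa(T). For v ∈ T∖pa(T), both $q_T/\mu_T$ and $Z_T-w_T$ average over $x_v$ to $Z_{T-v}$, by (N3) and the argument for (i). So $w_T$ is a weight.

Next, if a reachable T carries A, then K(A) = T. Indeed, K(A) stays inside every set on a route to T. It survives passage to a district because it is connected and contains T. It survives deletion of a childless vertex v, because v ∈ K(A) would imply v ∈ A∖pa(T) ⊆ T.

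Hence p = Φ(θ), where $\theta_A$ is the $H_A$ component of $w_{K(A)}$. By the formulas of Lemma 1, θ is a smooth function of p, and it vanishes at μ. ∴

**Lemma 8:** If M is a subgraph of a mixed graph M⁺ with the same links, then M and M⁺ are equivalent.

Proof. Weights for M are also weights for M⁺. So for small θ, Φ(θ) lies in both models, and Φ(θ) = Φ⁺(ψ(θ)), where ψ = τ⁺∘Φ. Comparing first order terms, the derivative of ψ at 0 is the identity. Thus each of Φ and Φ⁺ maps an open subset of Θ into both models. The equations of Lemma 1 for either graph, cleared of denominators, therefore hold on the entire images of Φ and Φ⁺. These images contain N(M) and N(M⁺). ∴

**Lemma 9:** (i) A non-empty set A is a link of M if and only if $\mu(1+s\chi_A)\in N(M)$ for all small s. So equivalent graphs have the same links.

(ii) Let M and M′ be equivalent, and let B and C have disjoint carriers in M. If some non-empty non-link A satisfies B Δ C ⊆ A ⊆ B ∪ C, then K′(B) and K′(C) are disjoint.

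Proof. (i) If A is a link, apply Lemma 7(i) with one non-zero weight. Conversely, differentiating p = Φ(τ(p)) along the given line shows that $\chi_A\in\Theta$.

(ii) By Lemma 7, $\mu(1+s\chi_B)(1+t\chi_C)$ lies in N(M) = N(M′) for small s and t. So it equals Φ′(θ(s,t)) for a smooth θ with θ(0,0) = 0, whose first derivatives at the origin are $\chi_B$ and $\chi_C$. If K′(B) and K′(C) meet, the quadratic part of Φ′ contributes nothing to the coefficient of st. Then $\chi_B\chi_C=\partial_s\partial_t\theta(0,0)\in\Theta$. But $\chi_B\chi_C$ has a non-zero component in $H_A$, a contradiction. ∴

**Lemma 10:** Two summaries in which no vertex can be peeled have the same model if and only if they have the same core and equivalent completions.

Proof. For a summary with completion M̂, let ℱ be the collection of non-empty A such that $\mu(1+s\chi_A)$ is in its model for all small s. If A ⊄ U, this distribution has margin $\mu_U$, so by Lemmas 2 and 9, A ∈ ℱ if and only if A is a link of M̂. If A ⊆ U, condition (b) holds, and (a) holds when A is a face. Conversely, differentiating the logarithm in (a) shows that $\chi_A$ is a sum of functions of faces, so A is a face. In either case the members of ℱ are links of M̂.

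Suppose the two models agree, so that they have the same ℱ, and suppose U₁ ⊄ U₂. Take a topological order of M̂₂ that begins with U₂, and let v be the last member of U₁. Then v ∉ U₂. Since v cannot be peeled, it lies in two distinct maximal faces B and C of 𝒞₁. These are links of M̂₂, and their carriers contain v by Lemma 6(i). So B ∪ C is a link of M̂₂ that is not contained in U₂. It therefore belongs to ℱ and is a face of 𝒞₁, contrary to maximality.

By symmetry U₁ = U₂, and then ℱ determines the faces. When the cores agree, Lemma 2 gives the result, because (a) restricts only $p(x_U)$ and (b) restricts only the conditional distribution given $x_U$. ∴

The next three lemmas justify steps 1 and 2.

**Lemma 11:** If M is a subgraph of a mixed graph M⁺, and every two-element link of M⁺ is an adjacent pair in M, then M and M⁺ have the same links.

Proof. Links of M are links of M⁺. Let A be a link of M⁺, and compute K and pa in M⁺. Let Y consist of the u ∈ K(A) that lie in no K(v) with v ∈ K(A)−u. By Lemma 6(iv) and acyclicity, K(A) is the union of the K(u) for u ∈ Y.

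Suppose u and u′ are distinct members of Y and K(u) ∪ K(u′) is connected. This union carries {u,u′}, so u and u′ are adjacent in M. If u → u′, the union would carry {u′}, putting u in K(u′); the reverse edge is excluded in the same way. So u ↔ u′ in M. Since K(A) is connected in M⁺, Y is connected in M.

If w ∈ pa(K(u)), then {w,u} is a link and w is a proper ancestor of u. So M contains w → u or w ↔ u, and in the second case w ∈ K(u) by Lemma 6(iii).

Let T consist of Y and the members of A that have a sibling in Y in M. Then T is connected in M. Each w ∈ A Δ T lies in pa(K(u)) for some u ∈ Y. The edge w ↔ u is excluded by the definition of Y if w ∈ T∖A, and by the definition of T if w ∈ A∖T. So w → u in M, and T carries A in M. ∴

**Lemma 12** (Shpitser et al. 2018)**:** Step 1 produces an equivalent maximal graph.

Proof. Let M⁺ be the union of the old graph M and the new graph. It is acyclic, since new directed edges point from ancestors to descendants. Compute K in M. If the new graph has u ↔ v, then K({u,v}) contains both vertices. For if it omitted u, say, it would carry {v} and put u in pa(K(v)).

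Let T carry A in M⁺. Add to T the sets K(v) for v ∈ T, and the sets K({u,v}) for the new bidirected edges within T. In M the enlarged set is connected, and every added vertex and every M⁺-parent of T has a child in it. So it carries A in M. Thus M⁺ has the same links as M, and by Lemma 11 so does the new graph. Apply Lemma 8 twice. ∴

Say that a is **pivotal** for a non-empty set A if A+a is a link and A is not. By Lemma 6(i), a then has no child in K(A+a), and hence belongs to K(A+a).

**Lemma 13:** If M is maximal and a ↔ b is loose at a, then replacing it by a → b gives an equivalent maximal graph.

Proof. Let M⁺ be M with a → b added. It is acyclic by (L1). By Lemmas 8 and 11, it suffices to show that M⁺ has no new link.

Suppose T₀ carries a new link A. Then b ∈ T₀, and a is the only member of A Δ T₀ with no child in T₀ in M. If a ∈ A, then T₀+a carries A in M. So a ∈ T₀∖A, T₀ carries A+a in M, and a is pivotal for A. From now on work in M. Put T = K(A+a) and K = K({a,b}). Then {a,b} ⊆ K ⊆ T.

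The members of K ∪ pa(K) are ancestors of a or b, so by (L1) none is a child of b. Then (L3) and Lemma 6(iii) give three facts:

- each member of K−b is a parent or sibling of b;
- each member of pa(K)∖K is a parent of b;
- each w ∈ T∖K with a sibling in K is a child or sibling of b.

In the last case, suppose b → w. Then K+w carries {a,w}, so a and w are adjacent. But a → w is excluded because a has no child in T, w → a by (L1), and a ↔ w by (L2). So w ↔ b.

Let T₁ consist of T∖K, the vertex b, and the siblings of b in A ∩ K. It is connected, by what was just shown. A member of A Δ T₁ outside K has a child in T, and hence in T₁ by the second fact. A member of A Δ T₁ in K−b is a parent of b by the first fact. If b ∉ A, then b has a child in T∖K. So T₁ carries A, a contradiction. ∴

**Lemma 14:** Let M and M′ be equivalent maximal graphs.

(i) They have the same adjacencies and unshielded colliders.

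(ii) If a is pivotal for A and c ∈ A, then a → c is in M if and only if it is in M′.

(iii) If a is pivotal for A, a → c, and c ∈ pa(K(A+a)), then a is pivotal for A+c.

(iv) If a → b → c ↔ a and c ∈ A, then a and b are not both pivotal for A.

Proof. (i) The adjacent pairs are the two-element links. Such a pair is carried by the set of its endpoints that bear arrowheads. For a path u, v, w with u and w non-adjacent, these carriers of {u,v} and {v,w} meet exactly when v is a collider. Apply Lemma 9(ii) with A = {u,w}.

(ii) Suppose a → c in M. Then {c} and K(A+a) are disjoint carriers of {a,c} and A+a. By Lemma 9(ii), K′({a,c}) is disjoint from K′(A+a), which contains a. So in M′ the edge has no arrowhead at a. The converse is symmetric.

(iii) K(A+a) carries A+a+c. Suppose A+c is a link, so that c is pivotal for A. The vertex c is an ancestor of A+a and a child of a, so both a and c are ancestors of A. Hence K(A+a) and K(A+c) both contain the last member of A. Their union carries A+a+c and contains a child of a and a child of c. So it carries A, a contradiction.

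(iv) If a is pivotal for A, then c ∈ K(A+a) by Lemma 6(iii). By (iii), A+b is not a link. ∴

**Lemma 15:** Let M be reduced, let a ↔ b, and suppose b is not an ancestor of a. Then there are a set A and a vertex c ∈ A such that a is pivotal for A, a ↔ c, and either c = b, or b → c and b is pivotal for A. In both cases b ∈ K(A+a).

Proof. The last claim follows from the others by Lemma 6(iii). Use induction on b in reverse topological order. If a is pivotal for a set containing b, take c = b. So suppose it is not.

If w ∉ {a,b} is a parent or sibling of a member of K({a,b}), then {a,b,w} is a link, and hence so is {b,w}. Thus (L3) holds. The edge is not loose, so b → e ↔ a for some e, and e is not an ancestor of a. Let A and c be given by the induction hypothesis for a ↔ e.

Since e ∈ K(A+a), the set A+a+b is a link. By our supposition A+b is a link, so b is pivotal for A. If c = e we are done. Otherwise b → e → c, and e is pivotal for A. By (L3), c is adjacent to b. Acyclicity excludes c → b, and Lemma 14(iv) excludes b ↔ c. So b → c. ∴

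**Lemma 16:** Let M be reduced and let M′ be an equivalent maximal graph. Suppose that in M we have s ↔ t, s → c, and c ∈ pa(K({s,t})). Then in M′ we have s → c, and t is a parent of neither s nor c.

Proof. In M, c is an ancestor of t, so t is not an ancestor of s. By Lemmas 15 and 6(iv), s is pivotal for some A₀ with K({s,t}) ⊆ K(A₀+s). By Lemma 14(iii), s is pivotal for A = A₀+c. By Lemma 14(ii), s → c in M′.

Put B = {s,t,c} and C = A+s+t, so that B Δ C ⊆ A ⊆ B ∪ C. In M these sets are carried by K({s,t}) and K(A₀+s), which meet. By Lemma 9(ii) with the graphs exchanged, K′(B) meets K′(C). Hence K′(B) ⊆ K′(C).

Suppose t → s or t → c in M′. Then s and t precede c in a topological order of M′, so c ∈ K′(B) ⊆ K′(C). Also, A+s and C have the same last member, so s ∈ K′(A+s) ⊆ K′(C). Thus s and t both have children in K′(C), which therefore carries A. This is a contradiction. ∴

**Lemma 17:** If M is reduced, then each of its bidirected edges occurs in every equivalent maximal graph M′.

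Proof. Suppose a ↔ b in M and a → b in M′. By Lemma 14(ii), a is pivotal for no set containing b.

Suppose first that b is not an ancestor of a in M. By Lemma 15, a and b are pivotal for some A, with b → c ↔ a and c ∈ A. By Lemma 14(ii), M′ contains b → c and does not contain a → c. By acyclicity it does not contain c → a. So a → b → c ↔ a in M′, contrary to Lemma 14(iv).

Now suppose b is an ancestor of a in M, and put K = K({a,b}). By Lemma 15 with a and b exchanged, b is pivotal for some A with K ⊆ K(A+b). So b has no child in K. On a directed path from b to a, let c be the last vertex outside K. Then c ∈ pa(K), so {a,b,c} is a link, and hence so is {b,c}. Acyclicity excludes c → b, and Lemma 6(iii) excludes b ↔ c. So b → c. Lemma 16 with s = b and t = a now excludes a → b from M′. ∴

**Lemma 18:** Equivalent reduced graphs M and M′ match.

Proof. By Lemmas 14(i) and 17, only the condition on siblings remains. Let a → b in M and b → a in M′. By symmetry it suffices to rule out a sibling s of b that is not a sibling of a. The path a, b, s has a collider in M only, so s and a are adjacent, by a directed edge in each graph.

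If s → a in M, then Lemma 16 with t = b and c = a excludes b → a from M′. If a → s in M′, then Lemma 16, applied to b ↔ s and b → a in M′, puts b → a in M. Both are contradictions.

So b and s are both children of a in M, and both parents of a in M′. This situation is symmetric in b and s, so assume that b is not an ancestor of s in M. Lemma 15 gives A and c, with s pivotal for A and s ↔ c. Since a → s in M, the set A+a+s is a link. By Lemma 14(ii), s is not pivotal for A+a. So A+a is a link, and a is pivotal for A. By Lemma 14(ii) again, b ∉ A. Hence b → c in M, and b is pivotal for A.

The path a, s, c has a collider in M only, so a and c are adjacent. In M, acyclicity excludes c → a, and Lemma 14(iv) excludes a ↔ c. So a → c in M, and by Lemma 14(ii) also in M′. Then s → a → c ↔ s in M′, contrary to Lemma 14(iv). ∴

**Lemma 19:** Reduced graphs that match are equivalent.

Proof. Their directed edges form two DAGs with the same adjacencies. Let u → v ← w be an unshielded collider in one of these DAGs. If u and w are non-adjacent in the mixed graphs, it occurs in the other DAG by hypothesis. Otherwise u ↔ w. Then neither u nor w has the same siblings as v, so neither edge is reversed, and again it occurs in the other DAG.

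By (C), it suffices to show that reversing a → b in a mixed graph M preserves the model when pa(b) = pa(a)+a and a and b have the same siblings. Let M₀ have a ↔ b in place of a → b, and let M⁺ have both edges. Suppose T carries A in M⁺.

If T does not carry A in M, then it contains a and b and none of their common siblings. So T = {a,b}, and {b} carries A in M. If T does not carry A in M₀, then b ∈ T and a ∈ A Δ T. When a ∈ A, T+a carries A in M₀. When a ∈ T, T−a does, since b shares the parents and the other siblings of a.

By Lemma 8, M and M₀ are equivalent. By symmetry, the reversed graph is also equivalent to M₀. ∴

**Lemma 20:** Steps 1 and 2 can be performed in time O(m⁵).

Proof. Given A with last member y, start with R = **O**. Alternately replace R by its district containing y, and by the set of its members that have a directed path within R to A ∩ R. Stop when neither operation changes R. Every carrier of A stays inside R, and at the end R is connected and R∖A ⊆ pa(R). So A is a link if and only if A∖R ⊆ pa(R), and then K(A) = R. This takes time O(m³), so step 1 takes O(m⁵).

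For step 2, visit each vertex a once. List its siblings in reverse topological order, test each edge a ↔ b once, and replace it if it is loose at a. There are O(m²) tests, each taking O(m³). We must show that a rejected edge is not loose at the end.

A failure of (L1) persists, since directed edges are never removed. If (L3) failed at w, then a is pivotal for {b,w}, and by Lemmas 13 and 14(ii) the edge can never become loose at a. If (L2) failed through b → c ↔ a, then c had already been tested and rejected. At the end that edge is a ↔ c or c → a, so (L2) or (L1) fails. ∴

**Theorem 1:** DAGs G₁(**O**,**S**,**L**) and G₂(**O**,**S′**,**L′**) are identity equivalent if and only if they have the same core and their reduced graphs match. This can be decided in time O(n³ + m⁵).

Proof. By Lemmas 1 and 5, the DAGs are identity equivalent if and only if N(G₁) = N(G₂) on all state spaces. Fix any state spaces. By Lemmas 2 and 10, the models agree if and only if the cores agree and the completions of the peeled summaries are equivalent. By Lemmas 12 and 13, each completion is equivalent to its reduced graph. By Lemmas 18 and 19, the reduced graphs are equivalent if and only if they match. The resulting condition does not depend on the state spaces. The time bound follows from Lemma 20 and the count in the main text. ∴

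**Theorem 2:** A distribution violates no identity entailed by G(**O**,**S**,**L**) if and only if it belongs to N(G).

Proof. By Lemma 5, the members of N(G) violate no entailed identity. Any other distribution violates one of the identities of Lemma 1, and by Lemma 5 these are entailed. ∴

**Theorem 3:** Deciding whether two DAGs entail the same polynomial equations for binary observed variables is #P-hard under Turing reductions. This holds even if there are no latent variables and one DAG is complete and has no selection variables.

Proof. Counting the vertex covers of an undirected graph, that is, the solutions of a monotone 2-CNF formula, is #P-complete (Valiant 1979). Let a graph with vertex set X have ν vertex covers. We may assume it has two disjoint edges, since adding an isolated edge triples ν.

Given an integer κ with $1\le\kappa\le2^{|X|}$, write $\kappa=\sum_j(2^{\ell_j}-1)$ greedily. Each term at least halves the remainder, so $\sum_j\ell_j=O(|X|^2)$. Let Y be a disjoint union of groups of sizes $\ell_j$. Form a DAG G with **O** = X ∪ Y as follows.

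- X has no internal edges, Y is a complete DAG, and every member of X is a parent of every member of Y.
- Each group in Y is the parent set of a selection variable.
- For each edge {u,v} of the given graph, X∖{u,v} is the parent set of a selection variable.

Code the values as ±1, and let $\xi_A$ be the product of the coordinates in A. The observed distributions of G are those proportional to f(x)q(y | x)g(y), where q is any positive conditional distribution, log f is a combination of the $\xi_A$ with A ⊆ X not a vertex cover, and log g is a combination of the $\xi_D$ with D inside a group. (No singleton is a cover, so f absorbs the marginal distributions of X.) For each g, the conditional distribution r(y | x) = p(y | x) ranges freely as q does, and

$$p(x)\ \propto\ f(x)\Big/\sum_y \frac{r(y\mid x)}{g(y)}.$$

Up to scale, f has $2^{|X|}-\nu-1$ parameters and g has κ. If κ < ν, the observed distributions lie in the image of a rational map from a space of lower dimension than the simplex. So they satisfy a polynomial equation that a complete DAG does not entail.

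If κ ≥ ν, pair the covers $A_1,\dots,A_\nu$ with distinct non-empty sets $D_1,\dots,D_\nu$, each inside a group. For small ε > 0 take

$$r(y\mid x)=2^{-|Y|}\Big(1+\varepsilon\sum_{j}\xi_{A_j}(x)\,\xi_{D_j}(y)\Big).$$

At g = 1, the derivative of log p(x) as log g moves in the direction $\xi_{D_j}$ is $\varepsilon\xi_{A_j}$ plus a constant. Varying f supplies every other non-constant $\xi_A$. So the map from (f, g, r) to p has a surjective derivative at this point, and its image contains an open subset of the simplex. Then G entails the same polynomial equations as a complete DAG.

Thus one equivalence test decides whether ν ≤ κ, and binary search determines ν. ∴

## Bibliography

Ali, R. A., Richardson, T., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. Annals of Statistics, 37, 2808-2837.

Armen, A., and Evans, R. (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.

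Chickering, D. (1995). A transformational characterization of equivalent Bayesian network structures. Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence (UAI).

Claassen, T., and Bucur, I. (2022). Greedy equivalence search in the presence of latent confounders. Proceedings of the 38th UAI.

Evans, R. (2018). Margins of discrete Bayesian networks. Annals of Statistics, 46, 2623-2656.

Evans, R., and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. UAI Workshop on Advances in Causal Inference.

Evans, R., and Richardson, T. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. Bernoulli, 25, 848-876.

Hu, Z., and Evans, R. (2020). Faster algorithms for Markov equivalence. Proceedings of the 36th UAI.

Lauritzen, S. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

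Lauritzen, S., Dawid, A., Larsen, B., and Leimer, H. (1990). Independence properties of directed Markov fields. Networks, 20, 491-505.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. Proceedings of the 11th UAI.

Richardson, T., Evans, R., Robins, J., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. Annals of Statistics, 51, 334-361.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling, 7, 1393-1512.

Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. Quantum Information and Computation, 18, 910-926.

Shpitser, I., Evans, R., and Richardson, T. (2018). Acyclic linear SEMs obey the nested Markov property. Proceedings of the 34th UAI.

Shpitser, I., Richardson, T., Robins, J., and Evans, R. (2012). Parameter and structure learning in nested Markov models. arXiv:1207.5058.

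Spirtes, P., and Richardson, T. (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. Proceedings of the Sixth International Workshop on Artificial Intelligence and Statistics.

Tarjan, R., and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. SIAM Journal on Computing, 13, 566-579.

Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. Proceedings of the 21st UAI.

Tian, J., and Pearl, J. (2002). On the testable implications of causal models with hidden variables. Proceedings of the 18th UAI.

Valiant, L. (1979). The complexity of enumeration and reliability problems. SIAM Journal on Computing, 8, 410-421.

van Ommen, T. (2024). Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. Proceedings of the 40th UAI.

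Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. Proceedings of the 6th UAI.

Wermuth, N. (2011). Probability distributions with summary graph structure. Bernoulli, 17, 845-879.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. (2022). A new constructive criterion for Markov equivalence of MAGs. Proceedings of the 38th UAI, 2107-2116.

Zhang, J., and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. Proceedings of the 21st UAI.
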